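# How Much Can Multi-Step Subsampling Save? Optimal Subsample Sizes for a Rare Community in Large-Scale Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling methods detect communities from the edges of a few sampled nodes, and the usual subsample size is inversely proportional to the share of the smallest community. We determine how far this size can be reduced by sampling in several steps. We study a sparse network of $N$ nodes with one planted community of share $\alpha\to0$. The edge probability is $p$ inside the community and $q$ elsewhere, the parameters are known, $p/q>1$ is fixed, and $d=\alpha Np\gg\log^2(1/\alpha)$. The goal is to recover the community with $o(\alpha N)$ errors. The answer changes when $\lambda=\alpha^2N(p-q)^2/q$ crosses $2\log(1/\alpha)$. Above this threshold, we find the optimal subsample size together with its leading constant. Until a floor of order $\log(1/\alpha)/p$ is reached, adaptivity saves a factor $\exp\{(2+o(1))\sqrt{\log(p/q)\log d}\}$. With a fixed number $r$ of steps, the constant $2$ becomes $2\cos\{\pi/(r+1)\}$. Below the threshold, we find the optimal size up to a constant factor, and no design saves more than a factor $O\{\log(1/\alpha)\}$.

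## 1. INTRODUCTION

Community detection is a basic task in network analysis, and block models are its standard statistical framework (Holland et al., 1983; Karrer and Newman, 2011). For a large network, reading all the edges may already be too expensive. It is then natural to select $n$ nodes and to label the whole network from the $N\times n$ sub-adjacency matrix formed by their columns.

Deng et al. (2021) proposed a spectral method of this kind. For a network of density $\rho$ whose smallest community has share $\alpha=\Omega(1/\log N)$, they prescribe a uniform subsample of size about $(\alpha\rho)^{-1}\log N$. Related one-step methods were studied by Bhadra et al. (2025) and Qing (2026). The factor $1/\alpha$ arises because a uniform sample seldom hits a rare community. Deng et al. (2021) close by suggesting multi-step subsampling, in which the columns already seen guide the next selection. This raises the question of how much of the factor $1/\alpha$ such a design can remove.

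Adaptive observation has been studied under other costs. Yun and Proutière (2014, 2019) sample node pairs in block models. Rácz and Schiffer (2020) and Huleihel et al. (2021) query single entries to find or detect a planted subgraph, and Feige et al. (2018) limit the number of rounds of such queries. Basu et al. (2026) use noisy neighborhood queries for exact recovery of two equal communities. Selecting nodes with many neighbors among known targets is a familiar heuristic in selective harvesting (Murai et al., 2018). For a single rare community and a fully observed network, the limits of recovery are due to Hajek et al. (2017, 2018). These results do not determine how many columns a rare community requires.

We answer this question for one planted dense community in a sparse network, with known parameters and a fixed ratio of edge probabilities (precise assumptions are in Section 3.1). First, when the degree of a sampled node reveals its label, we find the optimal subsample size to a factor $1+o(1)$. Second, in the same regime, we find the exponent of the saving for each fixed number of steps. Third, when degrees do not reveal labels, we prove that the saving is at most logarithmic and determine its order. In each case, below the stated size no estimator is asymptotically better than declaring the community empty.

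Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendices.

## 2. MULTI-STEP SUBSAMPLING FOR A RARE COMMUNITY

### 2.1 The Model and Subsampling Designs

Let $z_1,\dots,z_N$ be independent Bernoulli$(\alpha)$ labels. The nodes of $S=\{u:z_u=1\}$ are called *members*. Given the labels, the entries $A_{uv}=A_{vu}$, $u<v$, are independent Bernoulli variables. Their mean is $p$ if both nodes are members and $q$ otherwise. The ratio $\kappa=p/q>1$ is fixed. We write $\deg(u,U)=\sum_{v\in U}A_{uv}$ and

$$
d=\alpha Np,\qquad a=\log(1/\alpha),\qquad b=\log\kappa,\qquad D=\log d,\qquad \Delta=\sqrt{bD},
$$

$$
\lambda=\frac{\alpha^2N(p-q)^2}{q},\qquad I=p\log\kappa-p+q,\qquad m=\frac aI .
$$

Here $d$ is the expected degree within the community, and $\lambda\asymp\alpha d$ is the signal-to-noise ratio of a node's degree. Note that $m\asymp a/p$.

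Sampling a node reveals its column of $A$, but not its label. An *$r$-step design* samples $r$ batches, each chosen from the columns of the earlier batches. A *sequential design* may use any number of steps. Designs may be randomized, and their *size* $n$ is a deterministic bound on the number of sampled nodes.

**Definition 1 (Success and failure).** A design *succeeds* if some estimator $\hat S$ based on it has $|\hat S\triangle S|/(\alpha N)\to0$ in probability. It *fails* if every such estimator has $\liminf E|\hat S\triangle S|/(\alpha N)\ge1$.

The value $1$ is the risk of $\hat S=\emptyset$. A successful estimator can be truncated to size $2\alpha N$, which gives it vanishing risk, so a design cannot both succeed and fail.

**Remark 1 (Relation to block models).** The column of a non-member carries no information about the other labels. This makes the model a hard case for subsampling. Up to normalization, it is an assortative degree-corrected block model: take $B_{11}=B_{22}=q$, $B_{12}=q/\sqrt\kappa$, and activity $\sqrt\kappa$ for members and $1$ for the others. Our lower bounds therefore hold in the worst case over any class containing it. They are not claimed for models in which majority columns also reveal the rare community.

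### 2.2 The Multi-Step Algorithm

The algorithm keeps a set $W$ of presumed members. It samples nodes with many neighbors in $W$ and checks them by their degrees. A *schedule* consists of levels $j_1=0,j_2,\dots,j_r$ and integer targets $0=t_0<t_1<\dots<t_r$.

**Algorithm 1 (Multi-step subsampling).** *Input:* a schedule and small constants $\epsilon,\delta,\eta>0$.

1. Fix disjoint node sets $V_0,V_1,\dots,V_r$, with $|V_0|=\lfloor(1-\delta)N\rfloor$ and $|V_k|=\lfloor\delta N/r\rfloor$ for $k\ge1$. Set $W=\emptyset$.
2. For $k=1,\dots,r$:
   - List the nodes $u\in V_k$ with $\deg(u,W)\ge j_k$.
   - Sample the first $n_k=\lceil(1+\epsilon)(t_k-t_{k-1})(1+\alpha^{-1}\kappa^{-j_k})\rceil$ listed nodes, or all of them if there are fewer.
   - Say that $u$ *passes* if $\deg(u,V_0)\ge|V_0|q+(1-3\delta)\alpha N(p-q)$. Add to $W$ the first $t_k-t_{k-1}$ sampled nodes that pass.
3. *Output:* $\hat S_W=\{u:\deg(u,W)\ge(1-2\eta)|W|p\}$.

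Withholding nodes to gain independence and finishing with a vote are standard devices; see Hajek et al. (2017). The algorithm only counts edges in sampled columns, so it runs in time $O(Nn)$.

## 3. THEORETICAL LIMITS OF MULTI-STEP SUBSAMPLING

### 3.1 Basic Assumptions and the One-Step Benchmark

All limits are as $N\to\infty$. We assume the following throughout.

**(A1)** (Rare community) $\alpha\to0$ and $d/a^2\to\infty$.

**(A2)** (Sparsity) $\log(1/p)/\sqrt{\log d}\to\infty$.

Even the full network requires $d=\Omega(a)$ for recovery (Hajek et al., 2017), so (A1) is mild. Assumption (A2) holds whenever $p\le N^{-c}$ for some $c>0$. We call the community *visible* if $\liminf\lambda/a>2$ and *invisible* if $\limsup\lambda/a<2$. In the results below, $\epsilon\in(0,1)$ is arbitrary and fixed.

**Proposition 1 (One step).** *Under (A1)–(A2), every one-step design of size $n\le(1-\epsilon)m/\alpha$ fails. If the community is visible, a one-step design of size $n\le(1+\epsilon)m/\alpha$ succeeds.*

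The proof is in Appendix B.1. A sample must contain about $m$ members, and one step pays $1/\alpha$ nodes for each of them.

### 3.2 The Optimal Subsample Size for a Visible Community

Define

$$
n^*_\infty=m+\nu,\qquad 
\nu=\frac{\sqrt\pi\,(\kappa-1)}{e\,\kappa\,(\log\kappa)^{5/4}}\cdot\frac{(\log d)^{3/4}}{\alpha p}\,\exp\Big\{-2\sqrt{\log\kappa\,\log d}\Big\}.
$$

**Theorem 1 (Sequential designs).** *Under (A1)–(A2), every sequential design of size $n\le(1-\epsilon)n^*_\infty$ fails. If the community is visible, Algorithm 1 succeeds with size $n\le(1+\epsilon)n^*_\infty$ and at most $4\sqrt{D/b}$ steps.*

The proof is in Appendix B.2. We make three comments.

First, $m$ counts the members that must be sampled, and $\nu$ counts the non-members sampled while searching for them. The factor $1/\alpha$ disappears completely exactly when $\nu=O(m)$.

Second, the exponent has a simple explanation. Once $e^{-x}/p$ members are known, the best candidates in sufficient supply have about $D/x$ known neighbors. Their odds of membership are raised by $\kappa^{D/x}$. Doubling the number of known members thus costs about $(\alpha p)^{-1}e^{-x-bD/x}$, which is largest at $x=\Delta$.

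Third, the constant comes from bootstrap percolation. The proof shows that

$$
\nu\sim\frac{1-1/\kappa}{\alpha}\sum_{j=j_-}^{j_+}\kappa^{-j}s_j,\qquad s_j=\frac{j}{ep}\,d^{-1/j},\tag{3.1}
$$

where $j_*=\sqrt{D/b}$, $j_-=\lceil j_*/4\rceil$ and $j_+=\lfloor4j_*\rfloor$. For large $j$, $s_j$ is asymptotic to the critical seed size that Janson et al. (2012) found for $(j+1)$-neighbor bootstrap percolation on $G(\alpha N,p)$.

### 3.3 The Value of Each Step

For a fixed integer $r\ge1$, define

$$
g_r=2\cos\frac{\pi}{r+1},\qquad n^*_r=\frac1p\max\big\{1,\ \alpha^{-1}e^{-g_r\Delta}\big\}.
$$

**Theorem 2 (A fixed number of steps).** *Under (A1)–(A2), every $r$-step design of size $n\le n^*_re^{-\epsilon\Delta}$ fails. If the community is visible, Algorithm 1 succeeds with $r$ steps and size $n\le n^*_re^{\epsilon\Delta}$.*

The proof is in Appendix B.3. For $r=1,\dots,5$, the exponents $g_r$ are $0$, $1$, $\sqrt2$, $(1+\sqrt5)/2$ and $\sqrt3$. When $a\ge2\Delta$, the second step gives half of the possible exponent. Every further step gives a strict improvement, and no fixed number of steps is optimal.

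### 3.4 The Optimal Subsample Size for an Invisible Community

The lower bounds above hold even if sampled labels are revealed. For an invisible community, the design cannot tell which sampled nodes are members, and a stronger bound holds. Put

$$
h=\lceil\log(2a/\lambda)\rceil .
$$

**Theorem 3 (Invisible community).** *Assume (A1)–(A2) and $\limsup\lambda/a<2$. There are constants $c,C>0$, depending only on $\kappa$ and this upper limit, such that every sequential design of size $n\le ch/(\alpha p)$ fails and a two-step design of size $n\le Ch/(\alpha p)$ succeeds.*

The proof is in Appendices B.4 and B.5. The successful design uses exhaustive search.

Here $1\le h\le a$ for large $N$, and the optimal one-step size has order $a/(\alpha p)$. Adaptivity therefore saves a factor of order $a/h$, and a third step cannot improve this order. Theorems 1 and 3 also give a sharp transition. At $\lambda=(2-\epsilon)a$ the optimal size has order $1/(\alpha p)$. At $\lambda=(2+\epsilon)a$ it is smaller by the factor $\exp\{(2+o(1))\sqrt{ab}\}$.

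## 4. EXAMPLES

**Example 1 (Polylogarithmic degrees).** Let $\alpha=1/\log N$, the smallest order allowed by Deng et al. (2021), and let $Np=(\log N)^s$ with $s>1$. The optimal size has order

- $p^{-1}\log N\,\log\log N$ if $s<2$;
- $p^{-1}\log N\,\log\log\log N$ if $s=2$;
- $p^{-1}\log N\,(\log\log N)^{3/4}\exp\{-2\sqrt{(s-1)b\log\log N}\}$ if $s>2$.

**Example 2 (Polynomial degrees).** Let $\alpha=1/\log N$ and $p=N^{-y}$ with $0<y<1$. Then $\nu=o(m)$, and the optimal size is $(1+o(1))\log\log N/I$. This is smaller than the optimal one-step size by a factor $\log N$.

**Example 3 (A polynomially rare community).** Let $\alpha=N^{-x}$ and $p=N^{-y}$, with $x,y>0$ and $x+y<1$. If $2x+y<1$, the optimal size has order

$$
N^{x+y}(\log N)^{3/4}\exp\{-2\sqrt{(1-x-y)\,b\log N}\}.
$$

If $2x+y>1$, it has order $(\alpha p)^{-1}\log N$. In this last range, the formula of Deng et al. (2021) gives the optimal order among all sequential designs.

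## 5. CONCLUDING REMARKS

For one planted community in a sparse network, we have determined how much multi-step subsampling can save. The saving is governed by $\sqrt{\log\kappa\log d}$ when degrees reveal labels, and it is at most logarithmic otherwise.

We have not treated the critical window $\lambda\sim2a$, unknown parameters, or a growing ratio $p/q$. The leading constant in Theorem 3 is also open, as is the size needed by polynomial-time methods in that regime.

## APPENDIX A. PRELIMINARY LEMMAS

"Whp" means with probability tending to one. By (A2), $e^{-C\Delta}/p\to\infty$ for every fixed $C$.

For lower bounds, we may assume that the design is deterministic, since the risk is an average over its randomness. We may also assume that it samples exactly $n$ distinct nodes $v_1,\dots,v_n$. Let $Y_i=z_{v_i}$, and let $\mathcal G_i$ be generated by the columns and labels of $v_1,\dots,v_i$. The *level* of an unsampled node is its number of neighbors among the sampled members. Let $J_i$ be the level of $v_i$ just before it is sampled. Put

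$$
\ell(1)=\kappa,\qquad \ell(0)=\frac{1-p}{1-q}\le1,\qquad L(u;U)=\prod_{v\in U}\ell(A_{uv}).
$$

**Lemma 1.** *Let $U$ be the set of members among $v_1,\dots,v_i$. Given $\mathcal G_i$, the labels of the unsampled nodes are independent, and the membership probability $w_u$ of such a node satisfies*

$$
\frac{w_u}{1-w_u}=\frac{\alpha}{1-\alpha}L(u;U)\le\frac{\alpha}{1-\alpha}\kappa^{\deg(u,U)}.\tag{A.1}
$$

*Given these labels as well, the unseen entries follow the model.*

*Proof.* A history is the event that certain labels and columns take specified values. It does not involve the unseen entries. As a function of the remaining labels, its probability is proportional to $\prod_uL(u;U)^{z_u}$. ∎

We use the deferred exposure familiar from bootstrap percolation (Janson et al., 2012). Give each node $u$ independent variables $\xi_{u,1},\xi_{u,2},\dots$, which are Bernoulli$(p)$ if $u\in S$ and Bernoulli$(q)$ otherwise. When the $k$th member is sampled, let its entry with each unsampled $u$ be $\xi_{u,k}$. This construction has the correct law. Define

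$$
H(t,j)=\#\Big\{u\in S:\sum_{k\le t}\xi_{u,k}\ge j\Big\},\qquad\text{so that}\qquad EH(t,j)\le\frac dp\,\frac{(tp)^j}{j!}.\tag{A.2}
$$

For any design, at most $H(t,j)$ members ever reach level $j$ while at most $t$ members have been sampled.

**Lemma 2.** *If whp the sample contains at most $(1-\epsilon)m$ members, the design fails.*

*Proof.* Even given $\mathcal G_n$, the risk is at least $E\sum_uw_u1\{w_u\le1/2\}$, where the sum is over unsampled nodes. This is the expected number of unsampled members with $w_u\le1/2$.

For a member $u$, the walk $\sum_{k\le t}\log\ell(\xi_{u,k})$ has steps of mean $(1+o(1))I$ and variance $O(p)$. By (A.1), $w_u>1/2$ requires this walk to exceed $a-1$. By Kolmogorov's inequality, it does so within $(1-\epsilon)m$ steps with probability $O(mp/a^2)=o(1)$. Since $m=o(\alpha N)$, the risk is at least $(1-o(1))\alpha N$. ∎

**Lemma 3.** *Let $(1+\epsilon)m\le t=O(m)$, and let $\eta>0$ be small enough in terms of $\epsilon$ and $\kappa$. Whp, $|\hat S_W\triangle S|=o(\alpha N)$ simultaneously for all $W$ with $|W|=t$ and $|W\setminus S|\le\eta t$.*

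*Proof.* Condition on labels with $|S|\le2\alpha N$, and fix $W$. A member outside $W$ is missed with probability $o(1)$, since $tp\to\infty$. A non-member outside $W$ is included with probability at most

$$
\kappa^{-(1-2\eta)tp}e^{t(p-q)}=e^{-t(I-2\eta bp)}\le\alpha^{1+\epsilon/2}.
$$

These errors are independent and have total mean $o(\alpha N)$. For any fixed $\gamma>0$, their number exceeds $\gamma\alpha N$ with probability at most $e^{-\gamma\alpha N}$ for large $N$. By (A1), the number of sets $W$ is $\exp\{O(a(a+D)/p)\}=e^{o(\alpha N)}$, and $t=o(\alpha N)$. A union bound finishes the proof. ∎

**Lemma 4.** *Let the community be visible, and let $\delta,\eta$ be small enough. Suppose that $t_r=\lceil(1+\epsilon)m\rceil$, that $t_{r-1}p\to0$, and that for a constant $C$ and all $k$,*

$$
r\le C\Delta,\qquad j_k\le C\Delta,\qquad t_k-t_{k-1}\ge e^{-C\Delta}/p.
$$

*Suppose also, with $0^0=1$, that*

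$$
\min_k\ \frac{d\,(t_{k-1}p)^{j_k}}{r\,p\,t_k\,j_k!}\to\infty.\tag{A.3}
$$

*Then Algorithm 1 succeeds.*

*Proof.* We have $D=a+\log\lambda+O(1)$, so visibility gives $a\le D=O(\lambda)$. Choose $\delta$ with $(1-3\delta)^2\liminf\lambda/a>2$. Condition on the labels in $V_0$, which whp include at least $(1-2\delta)\alpha N$ members.

A member fails the degree test with probability at most $e^{-\delta^2\lambda/(2\kappa)}=o(1)$. By Bernstein's inequality, a non-member passes with probability at most

$$
\exp\{-(1-3\delta)^2\lambda/(2+o(1))\}\le\alpha d^{-2c}
$$

for some $c>0$. Given the labels, whether a node is sampled is independent of its own test. Since $\sum_kn_k=O(D/(\alpha p))$, whp at most $d^{-c}/p$ sampled non-members pass during the whole run.

Consider step $k$, and condition on the labels and entries within $V_0\cup\dots\cup V_{k-1}$. The triples (label, listed, passes) are then independent and identically distributed over $V_k$. Suppose that $|W|=t=t_{k-1}$ and $|W\setminus S|\le d^{-c}/p$, and write $j=j_k$. For $k\ge2$, the quantities $j|W\setminus S|/t$, $j^2/t$ and $tp$ tend to zero uniformly. So members and non-members are listed with respective probabilities

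$$
\pi_1\ge\binom{|W\cap S|}{j}p^j(1-p)^t=(1-o(1))\frac{(tp)^j}{j!},\qquad \pi_0\le\frac{(tq)^j}{j!}.
$$

For $k=1$, both probabilities equal one. In either case, a listed node is a passing member with probability at least $(1-o(1))/(1+\alpha^{-1}\kappa^{-j})$.

Extend $V_k$ to an infinite sequence of independent copies. By the Chernoff bound, the first $n_k$ listed nodes include $t_k-t_{k-1}$ passing members, except with probability $\exp\{-\Omega(t_k-t_{k-1})\}$. By (A.3), the actual list includes that many, with the same error bound. On these two events the step reaches its target, whether or not the list is shorter than $n_k$.

The errors sum to $o(1)$ by (A2). Lemma 3 then applies to the final set $W$. ∎

## APPENDIX B. PROOFS OF THE MAIN RESULTS

### B.1 Proof of Proposition 1

A one-step sample contains a Binomial$(n,\alpha)$ number of members, so Lemma 2 gives the lower bound. Lemma 4 with $r=1$ gives a successful design of size $(1+\epsilon)^2(1+o(1))m/\alpha$, and $\epsilon$ is arbitrary. ∎

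### B.2 Proof of Theorem 1

With $j=xj_*$, we have $\kappa^{-j}s_j=(j/ep)\exp\{-\Delta(x+1/x)\}$. The peak at $x=1$ spans on the order of $j_*/\sqrt\Delta\to\infty$ integers. Laplace's method gives

$$
\sum_{j=j_-}^{j_+}\kappa^{-j}s_j\sim\frac{j_*^2}{ep}\sqrt{\frac\pi\Delta}\;e^{-2\Delta},
$$

which is (3.1). Uniformly for $j_-\le j\le j_+$, we have $e^{-4\Delta}\le s_jp=o(1)$. In the same range, $s_{j+1}/s_j$ lies between two constants larger than one.

*Lower bound.* Put $\theta=1-\epsilon/2$, and let $\mathcal E$ be the event that more than $\theta m$ members are sampled. By Lemma 2, it suffices to show that $P(\mathcal E)\to0$.

Let $H_j=H(\theta s_j,j+1)$. By (A.2) and $(j+1)!\ge(j/e)^j$,

$$
EH_j\le\theta s_j\,d\,(e\theta s_jp/j)^j=\theta^{j+1}s_j.
$$

On $\mathcal E$, at least $\theta s_j-1-H_j$ members are sampled at level at most $j$, for each $j_-\le j\le j_+$. Since $\kappa^{-J}=(1-1/\kappa)\sum_{j\ge J}\kappa^{-j}$, it follows that on $\mathcal E$,

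$$
\sum_iY_i\kappa^{-J_i}\ge(1-1/\kappa)\sum_{j=j_-}^{j_+}\kappa^{-j}(\theta s_j-1-H_j)=(\theta-o_P(1))\,\alpha\nu.\tag{B.1}
$$

Now put $\zeta_i=\frac{1-\alpha}{\alpha}Y_i\kappa^{-J_i}-(1-Y_i)$. By (A.1),

$$
E(\zeta_i\mid\mathcal G_{i-1})\le0,\qquad E(\zeta_i^2\mid\mathcal G_{i-1})\le1/\alpha.
$$

Hence $\sum_i\zeta_i\le O_P(\sqrt{n/\alpha})$, which is $o_P(n^*_\infty)$ because $\alpha\nu\to\infty$. By (B.1), on $\mathcal E$ the sample contains at least $\theta\nu-o_P(n^*_\infty)$ non-members. Thus $n\ge(\theta-o_P(1))n^*_\infty$ on $\mathcal E$. As $n\le(1-\epsilon)n^*_\infty$, this forces $P(\mathcal E)\to0$.

*Upper bound.* Put $t^{(j)}=\lceil(1+\epsilon)s_j\rceil$ and use the following schedule:

- level $0$ with target $t^{(j_-)}$;
- level $j$ with target $t^{(j)}$, for $j=j_-+1,\dots,j_+$;
- level $\lceil3j_*\rceil$ with target $t_r=\lceil(1+\epsilon)m\rceil$.

This has $r\le4j_*$ steps. All conditions of Lemma 4 other than (A.3) follow from the bounds on $s_j$.

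For the first step, (A.3) is immediate. For the middle step of level $j+1$, put $t=t^{(j)}$. Stirling's bound gives

$$
\frac dp\,\frac{(tp)^{j+1}}{(j+1)!}\ge\frac{t\,(1+\epsilon)^j}{e\sqrt j\,(j+1)},
$$

whereas $r\,t^{(j+1)}=O(jt)$. For the last step, $t^{(j_+)}p\ge e^{-\Delta/4-O(1)}$ and $\Delta j_*=D$, so the ratio in (A.3) is at least $d^{1/4-o(1)}$.

The size of the design is at most

$$
r+(1+\epsilon)t_r+\frac{1+\epsilon}{\alpha}\Big\{t^{(j_-)}+\sum_{j=j_-+1}^{j_+}\kappa^{-j}\big(t^{(j)}-t^{(j-1)}\big)+t_re^{-3\Delta}\Big\}.
$$

The first and last terms in braces are at most $e^{-3\Delta+o(\Delta)}/p=o(\alpha\nu)$. By summation by parts and (3.1), the middle term is at most $(1+\epsilon+o(1))\alpha\nu$. The size is therefore at most $(1+\epsilon)^2(1+o(1))n^*_\infty$, and $\epsilon$ is arbitrary. ∎

### B.3 Proof of Theorem 2

For $0<\phi\le\pi/(r+1)$, put $x_k=\sin\{(k+1)\phi\}/\sin(k\phi)$ for $k=1,\dots,r$. This sequence is strictly decreasing, and

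$$
x_1=2\cos\phi,\qquad x_{k+1}+1/x_k=2\cos\phi.\tag{B.2}
$$

Moreover, $x_r=0$ if $\phi=\pi/(r+1)$, and $x_r>0$ otherwise.

*Lower bound.* If $n\le1/p$, Lemma 2 applies directly. So assume that $n\le e^{-g\Delta}/(\alpha p)$ with $g=g_r+\epsilon$. Choose $\phi<\pi/(r+1)$ with $2\cos\phi<g$, and then $\gamma>0$ with $\gamma/x_r<g-2\cos\phi$. Put $\mu_k=e^{-x_k\Delta}/p$. We show by induction that whp the first $k$ steps sample at most $\mu_k$ members.

For $k=1$, the expected number is at most $n\alpha=o(\mu_1)$. Suppose that the bound holds after step $k$, and put $j=\lceil(1+\gamma)j_*/x_k\rceil$. At that moment, at most $H(\mu_k,j)$ members have level at least $j$, and

$$
EH(\mu_k,j)\le d^{-\gamma}/p=o(\mu_{k+1}).
$$

The next batch is already determined. By Lemma 1 and (B.2), the expected number of members in it with current level below $j$ is at most

$$
2\alpha\kappa^jn\le2\kappa p^{-1}\exp\{-g\Delta+(1+\gamma)\Delta/x_k\}=o(\mu_{k+1}).
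$$

Since also $\mu_k=o(\mu_{k+1})$, Markov's inequality completes the induction. Finally $\mu_r\le1/p$, so Lemma 2 applies.

*Upper bound.* Recall that visibility gives $m=e^{o(\Delta)}/p$. The case $r=1$ thus follows from Proposition 1. For $r\ge2$, take $\phi=\pi/(r+1)$ and $t_r=\lceil(1+\epsilon)m\rceil$. For $1\le k<r$ and a small $\gamma>0$, set

$$
t_k=\lceil e^{-x_k\Delta}/p\rceil,\qquad j_{k+1}=\lfloor(1-\gamma)j_*/x_k\rfloor.
$$

The ratios in (A.3) are at least $d^{\gamma-o(1)}$, so Lemma 4 applies. By (B.2), each batch has size at most $n^*_r\exp\{\gamma\Delta/x_{r-1}+o(\Delta)\}$. It remains to take $\gamma<\epsilon x_{r-1}$. ∎

### B.4 Proof of the Lower Bound in Theorem 3

We use a truncated second moment, a standard tool for planted subgraphs (Arias-Castro and Verzelen, 2014). Here it is applied to the *times* at which members are sampled. Two plausible sets of such times will seldom overlap much. On the other hand, a random graph cannot support many nearly disjoint sets that would each explain a high rate of finding members.

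*Constants.* Invisibility and (A1) give $d=O(a/\alpha)$ and $1\le h\le a$ for large $N$. Choose $\sigma<1$ such that $\lambda\le2\sigma^4a$ for large $N$. Choose $\theta,\beta\in(0,1)$ with $(1+\theta)\sigma\le1-3\beta$. Put

$$
\gamma=\frac{\theta\beta}2,\qquad \bar J=\Big\lfloor\frac{\gamma a}{30b}\Big\rfloor,\qquad\Gamma=\kappa^{\bar J},\qquad R=\lceil5a\Gamma\rceil,\qquad j_0=\lceil50/\gamma\rceil.
$$

Then $\Gamma\le\alpha^{-\gamma/30}$ and $R\le\alpha^{-\gamma/20}$ for large $N$.

Let $\chi=(p-q)^2/\{q(1-q)\}$, $t'=\lceil c_1/p\rceil$ and $t=ht'$. Note that $h=O\{\log(2a/\lambda)\}$. For a sufficiently small constant $c_1>0$ we therefore have, using (A.2) for the last inequality,

$$
pt'\le\log2,\qquad t\le m/2,\qquad \lambda e^{\chi t}\le\sqrt{2a\lambda}\le2\sigma^2a,\qquad EH(t,\bar J)\le\alpha^8/p.\tag{B.3}
$$

Finally, let $n'=\lfloor\kappa^{-j_0}t'/(100\alpha)\rfloor$ and $n=hn'$. Then $n\asymp h/(\alpha p)$ and $n=o(N)$.

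Let $T_*\subset[n]$ be the set of times at which the first $t$ members are sampled, if there are that many. By Lemma 2, it suffices to show that whp $T_*$ does not exist.

*Step 1: the likelihood.* Let $P_0$ be the law under which the design is run on $G(N,q)$. Fix $T\subset[n]$ with $|T|=t$. For $i\le\max T$, let $w^T_{u,i}$ be given by (A.1) with $U=\{v_k:k\in T,\ k<i\}$. Put $w_i^T=w^T_{v_i,i}$, $J_i^T=\deg(v_i,U)$ and

$$
M_i^T=\prod_{u\notin\{v_1,\dots,v_i\}}\big[1+w^T_{u,i}\{\ell(A_{uv_i})-1\}\big],\qquad K_i^T=w_i^TM_i^T.
$$

For $i>\max T$, put $w^T_i=0$. Let $f_i(T)=K_i^T$ for $i\in T$ and $f_i(T)=1-w_i^T$ otherwise, and let $\Lambda(T)=\prod_if_i(T)$.

By Lemma 1, $M_i^T$ is the conditional likelihood ratio, against $P_0$, of the new entries of a member's column. For a non-member that ratio is one. Hence, for any event $\mathcal E$ determined by the first $\max T$ columns,

$$
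P(T_*=T,\ \mathcal E)=E_0[\Lambda(T)1_{\mathcal E}].\tag{B.4}
$$

Let $\mathcal F$ be the random family of sets $T$ satisfying

$$
\text{(a)}\quad\sum_{i\in T}(K_i^T)^\theta\le t\alpha^\gamma,\qquad\qquad\text{(b)}\quad\sum_{i\le\max T}w_i^T1\{J_i^T<\bar J\}\ge t/2.
$$

*Step 2: whp, $T_*\in\mathcal F$ whenever $T_*$ exists.* Drop the superscript when the true labels are used. Stop at the $t$th member or at time $n$, whichever comes first.

The stopped martingale $\sum_i(Y_i-w_i)1\{J_i<\bar J\}$ has variance at most $t$. At most $H(t,\bar J)=o_P(t)$ of the sampled members have $J_i\ge\bar J$. Since $t\to\infty$, this gives (b).

For (a), put $\lambda_i=\chi\sum_uw_{u,i}^2$, with the sum over unsampled nodes. Let $\omega_u(k)=P(z_u=1\mid\xi_{u,1},\dots,\xi_{u,k})$. Then $\lambda_i\le\chi\max_{k\le t}\sum_{u\in[N]}\omega_u(k)^2$, and

$$
E\omega_u(t)^2=\alpha E\{\omega_u(t)\mid z_u=1\}\le\frac{\alpha^2}{1-\alpha}(1+\chi)^t.
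$$

The process $\sum_u\omega_u(k)^2$ is a submartingale. Its final value is a sum of independent variables in $[0,1]$. By (B.3), its final mean, and hence its final variance, is at most $(2+o(1))\sigma^2a/\chi$. Doob's inequality shows that all $\lambda_i\le2\sigma a$, except with probability $O(\chi/a)=o(1)$.

For $x\ge-p$, Taylor's theorem gives

$$
(1+x)^{1+\theta}\le1+(1+\theta)x+\frac{\theta(1+\theta)}{2(1-p)}x^2.
$$

Under $P_0$, each $\ell(A_{uv})-1$ has mean $0$ and variance $\chi$. So on the $\mathcal G_{i-1}$-measurable event $\{\lambda_i\le2\sigma a\}$,

$$
E(K_i^\theta\mid\mathcal G_{i-1},Y_i=1)=w_i^\theta\,E_0(M_i^{1+\theta}\mid\text{past})\le w_i^\theta\exp\Big\{\frac{\theta(1+\theta)\sigma a}{1-p}\Big\}.
$$

This is at most $1/\alpha$ for large $N$. If $J_i<\bar J$, then $w_i\le2\alpha\Gamma\le\alpha^{1-\beta}$, and it is at most $\alpha^{2\gamma}$. Therefore

$$
E\sum_iY_iK_i^\theta1\{\lambda_i\le2\sigma a\}\le t\alpha^{2\gamma}+\alpha^{-1}EH(t,\bar J)=o(t\alpha^\gamma).
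$$

Markov's inequality gives (a).

*Step 3: overlapping pairs have little weight.* Call $T$ and $T'$ *close* if $|T\cap T'|\ge t\alpha^{\gamma/3}$. Let $Z_2$ be the sum of $\Lambda(T)\Lambda(T')$ over ordered close pairs in $\mathcal F$, including $T=T'$.

Take such a pair, with $s=|T\cap T'|$. By (a) and the arithmetic–geometric mean inequality,

$$
\prod_{i\in T\cap T'}K_i^{T'}\le(t\alpha^\gamma/s)^{s/\theta}\le\alpha^{2\gamma s/3}.
$$

Since $f_i(T')\le1$ for $i\in T\setminus T'$,

$$
\Lambda(T)\Lambda(T')\le\alpha^{2\gamma s/3}\prod_if_i(T)\prod_{i\notin T}f_i(T').\tag{B.5}
$$

Now fix the $s$ ranks, within $T$, of the elements of $T\cap T'$. There are $\binom ts\le(e\alpha^{-\gamma/3})^s$ choices. We claim that the product in (B.5), summed over all pairs with these ranks, has $P_0$-expectation at most one.

To see this, build the pair in time order. The quantities $w=w_i^T$ and $w'=w_i^{T'}$ depend only on earlier choices and earlier columns. At time $i$ there are at most three options:

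- $i\in T$, in which case the ranks decide whether $i\in T'$;
- $i\in T'\setminus T$;
- $i\notin T\cup T'$.

Each $M_i$ has conditional mean one under $P_0$. So the conditional expected weights are $w$, $(1-w)w'$ and $(1-w)(1-w')$, which sum to one. Induction on $i$ proves the claim. Hence

$$
E_0Z_2\le\sum_{s\ge1}(e\alpha^{\gamma/3})^s=O(\alpha^{\gamma/3}).\tag{B.6}
$$

*Step 4: there are few nearly disjoint sets.* Let $\mathcal B$ be the event that $\mathcal F$ contains $Rh$ sets, no two of which are close. We show that

$$
P_0(\mathcal B)\le\alpha^{2t}.\tag{B.7}
$$

A *configuration* is a collection of disjoint node sets $U_0,U_1,\dots,U_R,U_1',\dots,U_R'$ of total size at most $Rt$, with $|U_0|\le\alpha^{\gamma/5}/p$ and all $|U_k'|\le t'$. For a node $u$ outside it and $1\le k\le R$, put

$$
y_{u,k}=\min\big\{\Gamma,\ L(u;U_k)\,\kappa^{\deg(u,U_k')}\big\}.
$$

Call $u$ *heavy* if $\deg(u,U_0)\ge j_0$ or $\sum_ky_{u,k}\ge6R$.

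Fix a configuration and work under $P_0$. The first condition has probability at most $(|U_0|q)^{j_0}\le\alpha^{10}$. The $y_{u,k}$ are independent, lie in $[0,\Gamma]$, and have mean at most $e^{pt'}\le2$. So the second condition has probability at most

$$
\exp\big[\{2(e-1)-6\}R/\Gamma\big]\le\alpha^{10}.
$$

Different nodes are heavy independently. Since $R\le N/t\le\alpha^{-3}$, there are at most $(3eN/t)^{Rt}$ configurations. The probability that one of them has at least $Rt$ heavy nodes is thus at most

$$
(3eN/t)^{Rt}\,(2e\alpha^{10}N/t)^{Rt}\le\alpha^{2t}.
$$

Suppose that no configuration has that many heavy nodes, but that $\mathcal B$ occurs. For $T\in\mathcal F$, cut the times $1,\dots,\max T$ after each multiple of $n'$ and after every $t'$th element of $T$. This gives at most $2h$ intervals. One of them, $\mathcal I_T$, contributes at least $t'/4$ to the sum in (b). It contains at most $t'$ elements of $T$ and lies in one of the $h$ windows $((l-1)n',ln']$. By the pigeonhole principle, there are sets $T^1,\dots,T^R\in\mathcal F$, no two of them close, whose intervals lie in the same window.

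Let $U_0$ consist of the nodes sampled at times belonging to at least two of these sets. Then $|U_0|\le R^2t\alpha^{\gamma/3}\le\alpha^{\gamma/5}/p$. Among the other nodes sampled at times in $T^k$, let $U_k$ be those sampled before $\mathcal I_{T^k}$, and let $U_k'$ be those sampled during it. These sets form a configuration.

Let $i\in\mathcal I_{T^k}$. The term $w_i^{T^k}1\{J_i^{T^k}<\bar J\}$ is always at most $2\alpha\Gamma$. If $v_i$ is outside the configuration and not heavy, (A.1) shows that it is also at most $2\alpha\kappa^{j_0}y_{v_i,k}$. At most $2Rt$ nodes are heavy or in the configuration. Summing over $k$ and $i$ gives

$$
\frac{Rt'}4\le12\alpha\kappa^{j_0}Rn'+4\alpha\Gamma R^2t\le(0.12+4\alpha\Gamma Rh)\,Rt'.
$$

This is impossible for large $N$, because $\alpha\Gamma Rh\to0$. Thus (B.7) holds.

*Step 5: conclusion.* Let $Z=\sum_{T\in\mathcal F}\Lambda(T)$. By (B.4), $P(T_*\in\mathcal F)=E_0Z$. Condition (a) and the arithmetic–geometric mean inequality give $\Lambda(T)\le1$ on $\mathcal F$. Hence $Z\le\binom nt\le(e/\alpha)^t$.

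We use the theorem of Motzkin and Straus (1965) in the following form. If a graph has independence number at most $k$ and $x_v\ge0$, then $(\sum_vx_v)^2\le k\sum x_ux_v$, where the last sum is over ordered pairs that are equal or adjacent. Applied to the closeness graph on $\mathcal F$, it gives $Z^2\le RhZ_2$ outside $\mathcal B$. By (B.6) and (B.7),

$$
E_0Z\le(e\alpha)^t+(Rh\,E_0Z_2)^{1/2}\to0.
$$

Together with Step 2, this shows that whp $T_*$ does not exist. ∎

### B.5 Proof of the Upper Bound in Theorem 3

Fix $\eta\le1/4$ so small that $\kappa(1-2\eta)>1$ and Lemma 3 holds with $\epsilon=1$. Take disjoint node sets $V_0,V_0',V_1,V_2$, each of size $\lfloor N/4\rfloor$. Put $x=1-\eta(1-1/\kappa)/2$.

To *scan* a sampled set $Q$ against $V_0$ at size $t$, choose a $t$-subset $W\subset Q$ that maximizes

$$
\Phi(W)=\#\{u\in V_0:\deg(u,W)\ge xtp\}.
$$

**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. Let $\tau=tp$ satisfy $C_1h\le\tau=O(a)$. Let $Q$ be disjoint from $V_0$ and chosen without using any entry incident to $V_0$. If $|Q|\le3t/\alpha$ and whp $|Q\cap S|\ge t$, then whp the scan returns a set with $|W\setminus S|\le\eta t$.*

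*Proof.* Condition on $Q$ and on all labels, with $|S\cap V_0|\ge\alpha N/5$ and $|Q\cap S|\ge t$. Chernoff bounds give a constant $c>0$, depending on $\eta$ and $\kappa$, such that:

- a non-member is counted in $\Phi(W)$ with a probability that does not depend on $W$ and is at most $e^{-c\tau}$;
- a member is counted with probability at least $1-e^{-c\tau}$ if $W\subset S$;
- a member is counted with probability at most $e^{-c\tau}$ if $|W\setminus S|>\eta t$.

For large $C_1$, the means of $\Phi$ for these two kinds of $W$ differ by at least $\alpha N/10$. The variances are at most $Ne^{-c\tau}$. By Bernstein's inequality, a deviation of $\alpha N/20$ has probability at most

$$
2\exp\{-c'p^{-1}\min(\lambda e^{c\tau},d)\}.
$$

There are at most $(3e/\alpha)^t\le e^{2\tau a/p}$ subsets. We have $d\gg\tau a$ by (A1), and $\lambda\ge2ae^{-h}\ge2ae^{-\tau/C_1}$. For large $C_1$, it follows that $c'\min(\lambda e^{c\tau},d)\ge3\tau a$. A union bound finishes the proof. ∎

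Put $t_1=\lceil C_1h/p\rceil$ and $t_2=\lceil\max(2m,C_1a/p)\rceil$. One step always suffices with size $O\{a/(\alpha p)\}$: sample $\lceil2t_2/\alpha\rceil$ nodes of $V_1$, scan at size $t_2$, and apply Lemma 3. This proves the theorem when $h\ge c_2a$, where $c_2>0$ is a small constant chosen below.

Now suppose that $h<c_2a$. In the first step, sample $\lceil2t_1/\alpha\rceil$ nodes of $V_1$ and scan against $V_0$ at size $t_1$. Whp the resulting set $W_1$ has $|W_1\setminus S|\le\eta t_1$.

Put $\tau=t_1p$ and $j=\lceil C_2(\tau+\log a)\rceil$. By (A1)–(A2), $p\log a\to0$, so $j\le\eta t_1$ for large $N$. List the nodes $u\in V_2$ with $\deg(u,W_1)\ge j$. Members and non-members are listed with respective probabilities

$$
\pi_1\ge\frac{\{(1-2\eta)\tau\}^je^{-2\tau}}{j!},\qquad \pi_0\le\frac{(\tau/\kappa)^j}{j!}.
$$

For a large constant $C_2$, we have $\pi_1/\pi_0\ge a$. A listed node is then a member with probability at least $\alpha a/2$. Moreover,

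$$
\log(1/\pi_1)\le j\log(2j/\tau)+2\tau=O(h+\log^2a),\qquad \log d\ge a-h-O(1).
$$

For small $c_2$, this gives $d\pi_1\ge e^{a/2}$, and so $\alpha N\pi_1\gg t_2$.

In the second step, sample the first $\lceil4t_2/(\alpha a)\rceil=O\{1/(\alpha p)\}$ listed nodes, or all of them if there are fewer. As in Lemma 4, whp they include $t_2$ members. Scan them against the unused set $V_0'$ at size $t_2$, and apply Lemmas 5 and 3. The total size is $O\{h/(\alpha p)\}$. ∎
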